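# A Short Proof of Linear Convergence for Stochastic Primal-Dual AUC Optimization

Claude

*Autonomous unpublished manuscript*

SPDAM is a stochastic primal-dual algorithm of Natole, Ying, and Lyu for maximizing the area under the ROC curve (AUC). We give a short, self-contained proof of its linear convergence. Earlier proofs add a primal and a dual inequality and must then decompose and estimate a leftover coupling term. We bound the two updates separately, in such a way that their remainders are equal and opposite. The primal bounds follow by completing squares, and the only fact needed about the sampling is that a sample mean is unbiased. We recover all the published constants and gain one factor of the rate. The argument also identifies a missing factor $2\lambda$ in the published step size, where $\lambda$ is the strong convexity parameter. With this factor the theorem holds for every $\lambda>0$. Without it, the theorem holds for all data exactly when $\lambda\le 1/2$.

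**Keywords:** AUC maximization, primal-dual algorithm, linear convergence, stochastic optimization, dissipativity

## 1. INTRODUCTION

When one class is rare, a classifier can be accurate while ignoring that class altogether. AUC avoids this defect by measuring how often a positive example is scored above a negative one [1]. Its empirical version is a sum over pairs, which is awkward for algorithms that sample individual examples. For the square loss, the pairs can be removed by passing to a saddle point problem [2].

Natole et al. [3] used this approach to design SPDAM, and their main theorem states that it converges linearly. Their proof introduces an auxiliary update of all dual coordinates and transfers its properties to the actual iterate through four conditional moment formulas. Adding the primal and dual inequalities then leaves a coupling term, which is expanded into four inner products. Three further estimates, each linking the primal and dual variables through the data, complete the argument.

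We prove the theorem without the auxiliary update, the moment formulas, the expansion, or the mixed estimates. We find a primal energy $P$, a dual energy $D$, and a single quantity $S$ such that one iteration gives

$$P^+\le\theta P-S,\qquad \mathbb E[D^+]\le\theta D+\mathbb E[S].$$

The first inequality uses nothing about the data or the sampling. The second uses nothing about how the primal iterate is computed. Each takes a few lines, and their sum is the required contraction.

Section 2 reviews earlier analyses, and section 3 sets up the problem. Section 4 contains the algorithm, the theorem, and the complete proof. Section 5 shows that the published step size must be corrected when $\lambda>1/2$. Section 6 concludes.

## 2. RELATED WORK

The saddle point formulation of AUC maximization used in [3] comes from Ying et al. [2]; see Yang and Ying [4] for a survey. As an iteration, SPDAM is the square loss case of the mini-batch stochastic primal-dual coordinate method of Zhang and Xiao [5], which randomizes the method of Chambolle and Pock [6]. The proof in [3] follows the scheme of [5], and these two works are the closest to ours.

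Several variants have been analyzed. Zhu and Storkey [7] use adaptive step sizes, and Lan and Zhou [8] use Bregman distances. Yu et al. [9] also sample the primal coordinates. Specialized to our setting, their step sizes are the corrected ones in section 4, although their choice of $\theta$ differs and their bound omits the increment term in (5). Chambolle et al. [10] allow arbitrary sampling in a related method. Their analysis also uses a full auxiliary update and splits a coupling term.

Short proofs are known for Point-SAGA [11, 12], a different algorithm with no primal extrapolation. Like Condat and Richtárik [12], we start from optimality conditions and sum over the sampled indices only.

The principle of adding two energy inequalities whose exchange terms cancel is due to Willems [13]. Dissipation inequalities were applied to variance-reduced methods by Hu et al. [14], and a similar cancellation appears in regret bounds for games [15]. Our contribution is the choice of $P$, $D$, and $S$ that makes SPDAM split in this way. We are not aware of an earlier use of this splitting.

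## 3. PROBLEM STATEMENT

Let $(x_i,y_i)\in\mathbb R^d\times\{-1,+1\}$, $i=1,\dots,n$, be the training data. The two classes have sizes $n_+,n_->0$ and means $\mathbf m_+,\mathbf m_-$.

### 3.1. AUC Optimization

For linear scores, the square loss, and a convex penalty $\Omega$, the problem is

$$\min_{w}\ \frac1{2n_+n_-}\sum_{i:\,y_i=1}\ \sum_{j:\,y_j=-1}\big(1-\langle w,x_i-x_j\rangle\big)^2+\Omega(w).\tag{1}$$

### 3.2. Saddle Point Formulation

Put $\bar x_i=\sqrt{n/n_\pm}\,(x_i-\mathbf m_\pm)$ when $y_i=\pm1$. Put also $\mathbf b=\mathbf m_--\mathbf m_+$ and $g(w)=\frac12\langle \mathbf b,w\rangle^2+\langle \mathbf b,w\rangle+\Omega(w)$. Expanding about the class means shows that the objective in (1) equals $\frac12+\frac1{2n}\sum_i\langle w,\bar x_i\rangle^2+g(w)$. We drop the constant and, as in the algorithm of [3], write $x_i$ for $\bar x_i$. The problem becomes

$$\min_{w\in\mathbb R^d}\max_{\beta\in\mathbb R^n}\ \frac1n\sum_{i=1}^n\Big(\beta_i\langle w,x_i\rangle-\frac{\beta_i^2}2\Big)+g(w).\tag{2}$$

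Equation (13) of [3] prints the quadratic term outside the average, but the updates and the proof there concern (2).

From now on the $x_i$ are arbitrary vectors with $\kappa=\max_i\|x_i\|>0$, so their normalization plays no role. The function $g$ is any proper, closed, $\lambda$-strongly convex function with $\lambda>0$. In particular,

$$\langle s-s',w-w'\rangle\ge\lambda\|w-w'\|^2\qquad\text{for } s\in\partial g(w),\ s'\in\partial g(w').\tag{3}$$

Problem (2) has a unique saddle point $(w^*,\beta^*)$, characterized by

$$\beta_i^*=\langle w^*,x_i\rangle,\qquad -u^*\in\partial g(w^*),\qquad\text{where } u^*=\frac1n\sum_{i=1}^n\beta_i^*x_i.\tag{4}$$

## 4. LINEAR CONVERGENCE OF THE STOCHASTIC PRIMAL-DUAL ALGORITHM

**Table 1** recalls the algorithm, with batch size $1\le m\le n$.

**TABLE 1 |** The SPDAM iteration of [3].

| SPDAM with parameters $\sigma,\tau,\theta$ |
|:--|
| Given $w^{(0)}$ and $\beta^{(0)}$, set $\bar w^{(0)}=w^{(0)}$ and $u^{(0)}=\frac1n\sum_i\beta_i^{(0)}x_i$. For $t=0,1,\dots$: |
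| 1. Draw $I\subseteq\{1,\dots,n\}$ of size $m$, uniformly and independently of the past. |
| 2. For $i\in I$, set $\beta_i^{(t+1)}=\operatorname{argmax}_{c\in\mathbb R}\big\{c\langle\bar w^{(t)},x_i\rangle-\frac{c^2}2-\frac1{2\sigma}(c-\beta_i^{(t)})^2\big\}$. Keep the other coordinates. |
| 3. $u^{(t+1)}=u^{(t)}+\frac1n\sum_{i\in I}(\beta_i^{(t+1)}-\beta_i^{(t)})x_i$ and $\bar u^{(t+1)}=u^{(t)}+\frac nm(u^{(t+1)}-u^{(t)})$. |
| 4. $w^{(t+1)}=\operatorname{argmin}_w\big\{\langle\bar u^{(t+1)},w\rangle+g(w)+\frac1{2\tau}\lVert w-w^{(t)}\rVert^2\big\}$. |
| 5. $\bar w^{(t+1)}=w^{(t+1)}+\theta(w^{(t+1)}-w^{(t)})$. |

Write

$$\sigma_0=\frac{(n-m)+\sqrt{(n-m)^2+4n\kappa^2m/\lambda}}{8m\kappa^2},\qquad A=\frac1m+\frac1{2\sigma m},\qquad B=\lambda+\frac1{2\tau}.$$

**Theorem 4.1.** *Let $g$ be $\lambda$-strongly convex, and run SPDAM with*

$$\sigma\ge2\lambda\sigma_0,\qquad\tau=\frac1{4\sigma\kappa^2},\qquad\theta=1-\frac{\lambda}{\lambda+2\sigma\kappa^2}.$$

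*Then, for every $t\ge0$,*

$$\begin{aligned}&\mathbb E\Big[\Big(\frac1m+\frac1{4\sigma m}\Big)\|\beta^{(t+1)}-\beta^*\|^2+B\|w^{(t+1)}-w^*\|^2+\frac1{4\tau}\|w^{(t+1)}-w^{(t)}\|^2\Big]\\&\qquad\le\theta^{t+1}\Big(A\|\beta^{(0)}-\beta^*\|^2+B\|w^{(0)}-w^*\|^2\Big).\end{aligned}\tag{5}$$

Three comments precede the proof. First, Theorem 4.1 of [3] asserts (5) for $\sigma=\sigma_0$, with the weaker factor $\theta^t$ and with the square on $\|\beta^{(0)}-\beta^*\|$ omitted by a misprint. The choice $\sigma=\sigma_0$ is covered above whenever $\lambda\le1/2$. For every $\lambda>1/2$ the published assertion is false (Proposition 5.1). The corrected choice $\sigma=2\lambda\sigma_0$ is covered for all $\lambda$.

Second, the parameters enter the proof only through $0<\theta<1$ and

$$\tau\kappa^2=\frac1{4\sigma},\qquad \theta B=\frac1{2\tau},\qquad A-\frac1n\le\theta A.\tag{6}$$

The equalities are immediate. After clearing denominators, the inequality reads $4m\kappa^2\sigma^2-2\lambda(n-m)\sigma-n\lambda\ge0$, and the positive root of this quadratic is $2\lambda\sigma_0$.

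Third, we may place the saddle point at the origin. Subtract $w^*$ from $w$ and $\bar w$, subtract $\beta^*$ from $\beta$, subtract $u^*$ from $u$ and $\bar u$, and replace $g$ by $g(w^*+\cdot)+\langle u^*,\cdot\rangle$. By (4), the shifted iterates again follow **Table 1**. We therefore assume that $w^*=0$, $\beta^*=0$, and $0\in\partial g(0)$.

Now let $q=m/n$, and define the increments

$$v^{(t)}=w^{(t)}-w^{(t-1)},\qquad h^{(t)}=(u^{(t)}-u^{(t-1)})/q,$$

with the conventions $v^{(0)}=h^{(0)}=0$ and $\bar u^{(0)}=u^{(0)}$. We omit the index $t$, mark the index $t+1$ by a plus sign, and write $\mathbb E_t$ for expectation given the first $t$ batches. Steps 3 and 5 give

$$\bar w=w+\theta v,\qquad \bar u=u+(1-q)h,\qquad \bar u^+=u+h^+.\tag{7}$$

The two energies and the quantity they exchange are

$$P=B\|w\|^2+\frac{\|v\|^2}{2\tau}+\langle\bar u,v\rangle,\qquad D=A\|\beta\|^2+\tau\|h\|^2,\qquad S=\langle\bar u^+,\bar w\rangle-\frac{\theta\tau}2\|\bar u^+-\bar u\|^2.$$

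**Lemma 4.1.** *At every iteration $t\ge0$,*

$$P^+\le\theta P-S,\qquad\quad P\ge B\|w\|^2+\frac{\|v\|^2}{4\tau}-\tau\|\bar u\|^2,\tag{8}$$

*and*

$$\mathbb E_t[D^+]\le\theta D+\mathbb E_t[S],\qquad\quad D\ge\Big(\frac1m+\frac1{4\sigma m}\Big)\|\beta\|^2+\tau\|\bar u\|^2.\tag{9}$$

**Proof:** We begin with (8). Step 4 says that $-\bar u^+-v^+/\tau\in\partial g(w^+)$. Since $0\in\partial g(0)$, inequality (3) and $w^+=w+v^+$ give

$$0\ge\lambda\|w^+\|^2+\langle\bar u^++v^+/\tau,\,w^+\rangle=P^+-\frac{\|w\|^2}{2\tau}+\langle\bar u^+,w\rangle.$$

Using $\frac1{2\tau}=\theta B$ and $\bar w-w=\theta v$, we obtain

$$P^++S\le\theta\Big(B\|w\|^2+\langle\bar u^+,v\rangle-\frac\tau2\|\bar u^+-\bar u\|^2\Big)=\theta P-\frac\theta{2\tau}\|v-\tau(\bar u^+-\bar u)\|^2.$$

This proves the first inequality in (8). The two sides of the second differ by $\frac1{4\tau}\|v+2\tau\bar u\|^2\ge0$.

For (9), note that $u=\frac1n\sum_i\beta_ix_i$ and $h^+=\frac1m\sum_{i\in I}(\beta_i^+-\beta_i)x_i$ are averages. Convexity of $\|\cdot\|^2$ and (6) therefore give

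$$\tau\|u\|^2\le\frac{\|\beta\|^2}{4\sigma n},\qquad\tau\|h^+\|^2\le\frac{\|\beta^+-\beta\|^2}{4\sigma m}.\tag{10}$$

For $i\in I$, step 2 says that $\beta_i^++(\beta_i^+-\beta_i)/\sigma=\langle x_i,\bar w\rangle$. Multiply by $\beta_i^+$, subtract $\beta_i^2$, and average over $I$. Since the other coordinates do not move, the result is

$$A\big(\|\beta^+\|^2-\|\beta\|^2\big)+\frac{\|\beta^+-\beta\|^2}{2\sigma m}=\langle h^+,\bar w\rangle+\frac1m\sum_{i\in I}\big(\beta_i\langle x_i,\bar w\rangle-\beta_i^2\big).$$

The last term is a sample mean of numbers fixed before $I$ is drawn, so its conditional expectation is $\langle u,\bar w\rangle-\|\beta\|^2/n$. Hence, by (6), (7), and (10),

$$\mathbb E_t\big[D^++\tau\|h^+\|^2\big]\le\theta A\|\beta\|^2+\mathbb E_t\langle\bar u^+,\bar w\rangle.$$

The first inequality in (9) follows on adding the conditional expectation of

$$\frac{\theta\tau}2\|\bar u^+-\bar u\|^2=\frac{\theta\tau}2\|h^+-(1-q)h\|^2\le\tau\|h^+\|^2+\theta\tau\|h\|^2.$$

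For the second, apply convexity to $\bar u=q(u/q)+(1-q)h$ and use (10):

$$\tau\|\bar u\|^2\le\frac\tau q\|u\|^2+(1-q)\tau\|h\|^2\le\frac{\|\beta\|^2}{4\sigma m}+\tau\|h\|^2.\qquad\blacksquare$$

The theorem is the sum of (8) and (9).

**Proof of Theorem 4.1:** Adding the left-hand inequalities cancels $S$ and gives $\mathbb E_t[P^++D^+]\le\theta(P+D)$. Therefore

$$\mathbb E\big[P^{(t+1)}+D^{(t+1)}\big]\le\theta^{t+1}\big(P^{(0)}+D^{(0)}\big)=\theta^{t+1}\big(A\|\beta^{(0)}\|^2+B\|w^{(0)}\|^2\big).$$

Adding the right-hand inequalities at iteration $t+1$ cancels $\tau\|\bar u^{(t+1)}\|^2$. This shows that $P^{(t+1)}+D^{(t+1)}$ is at least the quantity inside the expectation in (5). $\blacksquare$

## 5. NECESSITY OF THE STEP SIZE CORRECTION

The following example shows that Theorem 4.1 covers every value of $\lambda$ for which the published theorem is true. It plays no part in the proof above.

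**Proposition 5.1.** *Let $\lambda>1/2$, $n\ge3$, and $1\le m\le n$. Take $\sigma=\sigma_0$, with $\tau$ and $\theta$ given by the formulas in Theorem 4.1. There are data and an initial point for which $\theta^{-t}\,\mathbb E\|\beta^{(t)}-\beta^*\|^2\to\infty$.*

**Proof:** Take $d=1$, $x_2=\kappa$, $x_3=-\kappa$, all other $x_i=0$, and $g(w)=\lambda w^2/2$. This instance arises from (1) when the first example is the only positive one and both class means are zero. Let $\beta_1^{(0)}=1$.

We have $\beta_1^*=0$, and $\beta_1$ is divided by $1+\sigma$ whenever it is sampled. With $q=m/n$, it follows that

$$\mathbb E\|\beta^{(t)}-\beta^*\|^2\ge r^t,\qquad r=1-q+\frac q{(1+\sigma)^2}\ge1-2q\sigma.$$

As $\kappa\to\infty$, we have $\sigma\to0$ and $\sigma^2\kappa^2\to1/(16q\lambda)$. Thus

$$\frac{1-\theta}{2q\sigma}=\frac{\lambda}{2q\sigma\lambda+4q\sigma^2\kappa^2}\longrightarrow4\lambda^2>1,$$

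so $r>\theta$ for all large $\kappa$. $\blacksquare$

For instance, $m=n$ and $\lambda=\kappa=1$ already give $\theta=1/3$ and $r=16/25$.

## 6. CONCLUSION

The linear convergence of SPDAM follows from separate bounds on its primal and dual updates whose remainders cancel. The proof keeps the constants of [3] and applies to every $\sigma\ge2\lambda\sigma_0$. It requires of the sampling only that each batch has size $m$ and, given the past, contains each index with probability $m/n$.

Because (8) holds for an arbitrary sequence $\bar u^{(t)}$, a change in the sampling rule or the dual update calls only for a new version of (9). We leave open whether a similarly short splitting exists when the primal coordinates are sampled as well, as in [9].

## REFERENCES

1. Hanley JA, McNeil BJ. The meaning and use of the area under a receiver operating characteristic (ROC) curve. *Radiology*. (1982) 143:29–36.
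2. Ying Y, Wen L, Lyu S. Stochastic online AUC maximization. In: *Advances in Neural Information Processing Systems 29* (2016). p. 451–9.
3. Natole M Jr, Ying Y, Lyu S. Stochastic AUC optimization algorithms with linear convergence. *Front Appl Math Stat*. (2019) 5:30. doi: 10.3389/fams.2019.00030
4. Yang T, Ying Y. AUC maximization in the era of big data and AI: a survey. *arXiv:2203.15046* (2022).
5. Zhang Y, Xiao L. Stochastic primal-dual coordinate method for regularized empirical risk minimization. *J Mach Learn Res*. (2017) 18:1–42.
6. Chambolle A, Pock T. A first-order primal-dual algorithm for convex problems with applications to imaging. *J Math Imaging Vis*. (2011) 40:120–45.
7. Zhu Z, Storkey AJ. Adaptive stochastic primal-dual coordinate descent for separable saddle point problems. *arXiv:1506.04093* (2015).
8. Lan G, Zhou Y. An optimal randomized incremental gradient method. *arXiv:1507.02000* (2015).
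9. Yu AW, Lin Q, Yang T. Doubly stochastic primal-dual coordinate method for bilinear saddle-point problem. *arXiv:1508.03390* (2015).
10. Chambolle A, Ehrhardt MJ, Richtárik P, Schönlieb CB. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. *arXiv:1706.04957* (2017).
11. Defazio A. A simple practical accelerated method for finite sums. In: *Advances in Neural Information Processing Systems 29* (2016). p. 676–84.
12. Condat L, Richtárik P. A simple linear convergence analysis of the Point-SAGA algorithm. *arXiv:2405.19951* (2024).
13. Willems JC. Dissipative dynamical systems, part I: general theory. *Arch Ration Mech Anal*. (1972) 45:321–51.
14. Hu B, Wright S, Lessard L. Dissipativity theory for accelerating stochastic variance reduction: a unified analysis of SVRG and Katyusha using semidefinite programs. *arXiv:1806.03677* (2018).
15. Syrgkanis V, Agarwal A, Luo H, Schapire RE. Fast convergence of regularized learning in games. In: *Advances in Neural Information Processing Systems 28* (2015).
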